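# Multiscale Q-learning can converge to a saddle point that its faster recursion avoids

Claude

*Autonomous unpublished manuscript*

**Abstract** The two-timescale Q-learning algorithm of Bhatnagar and Lakshmanan replaces minimization over actions by a gradient search on a faster timescale. We show that this search need not reach a local minimum, even when it escapes the offending point once the slower parameter is frozen. We construct a nine-state example, with a polynomial policy class, in which every local minimum of the faster objective is nearly the best policy of the class. For all step-sizes $a(n)=n^{-\alpha}$, $b(n)=n^{-\beta}$ with $1/2<\alpha<\beta\le1$, the algorithm converges with positive probability to a degenerate saddle point that is nearly the worst policy of the class. If the slower parameter is frozen at its limit, the faster recursion almost surely finds nearly best policies. We also find the separation of timescales that excludes such behaviour. With Gaussian noise added to the faster update and $0<\alpha<\beta\le1$, escape of the frozen recursion at the speed of a random walk guarantees escape of the coupled algorithm if and only if $\beta\ge3\alpha$. No power-law step-sizes satisfying the Robbins–Monro conditions meet this requirement.

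**Keywords** Q-learning with linear function approximation · Two-timescale stochastic approximation · Avoidance of traps · Differential inclusion · Simultaneous perturbation

## 1 Introduction

Q-learning (Watkins and Dayan 1992) solves a Markov decision process (MDP) from samples, but can diverge when the Q-values are approximated linearly. Bhatnagar and Lakshmanan (2016), cited below as BL, proposed an alternative called QW-FA. A Q-value parameter $\theta$ is updated by temporal differences on a slower timescale. A policy parameter $w$ is updated on a faster one, by a simultaneous perturbation gradient search on the stationary average Q-value $R(\theta,w)$. This ordering of timescales is also used in critic-actor algorithms (Bhatnagar et al. 2023; Panda and Bhatnagar 2025).

The analysis in BL follows the two-timescale principle of Borkar (1997). The faster recursion is studied with $\theta$ frozen, and its stationary points are substituted into a differential inclusion for $\theta$. These points include saddles and maxima. For the search to perform the minimization of Q-learning, one would like to retain only the local minima, and Remark 2 of BL appeals to results on the avoidance of traps for this purpose.

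On one timescale, sufficiently rich noise prevents convergence to linearly unstable equilibria (Pemantle 1990; Brandière 1998). It also prevents convergence to repelling equilibria, however degenerate (Tarrès 2000; Raimond and Tarrès 2023), although equilibria that attract from one side can be limits (Pemantle 1991). On two timescales, the general results of Yaji and Bhatnagar (2020) and Borkar (2024) do not exclude unstable equilibria of the faster dynamics. The latter paper raises the problem of selecting a smaller set of possible limits.

In this paper we show that such a selection cannot in general be read off the frozen recursion. There are two main results, both for power-law step-sizes.

- For each even $m\ge4$ we construct an example with a saddle point of order $m$, to which QW-FA converges with positive probability whenever $\beta<(3-4/m)\alpha$ (Theorem 3). The case $m=4$ covers every power-law pair allowed in BL. For those pairs, the recursion with $\theta$ frozen at its limit avoids the saddle almost surely (Theorem 2).
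- Call a set non-confining if the frozen recursion with constant step $a$ leaves it within $O(a^{-2})$ steps, with probability bounded below. With Gaussian noise in the faster update, QW-FA leaves every non-confining set of every instance exactly when $b(n)=O(a(n)^3)$ (Theorem 4).

In the examples the gradient estimate is exact on average over each perturbation cycle. The limiting critic also ranks all policies correctly, since $R(\theta^*,\cdot)$ is an increasing affine function of the true cost. This distinguishes them from examples such as those of Gopalan and Thoppe (2022), where a poor policy is greedy for a misleading critic. Here the minimization itself fails.

The mechanism is an oscillation of frequency $\sqrt{a(n)b(n)}$, between the two timescales. This scale is familiar from singular Hopf bifurcations (Baer and Erneux 1986). Chae et al. (2023) found it in gradient descent-ascent with a degenerate Hessian. Deterministic descent-ascent with a fixed step-size ratio is also known to have attractors that are not local minimax points (Jin et al. 2020). In our setting the ratio tends to zero, so the trapping region shrinks to a point while noise continues to enter. What we add is that the trap survives, together with the exact separation at which this becomes impossible.

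The saddles are degenerate, and the policies are polynomial rather than Boltzmann. We make no claim of convergence to strict saddles, for which Remark 2 gives only a lower bound on the escape time.

Section 2 describes the algorithm and the examples. Section 3 contains the results, and Section 4 concludes. Preliminary proofs are collected in an Appendix.

## 2 The framework and the example

### 2.1 The framework

Consider an MDP with finite state space $S$, finite action sets, single-stage cost $g$ and discount factor $\gamma\in(0,1)$. Q-values are approximated by $\theta^T\phi_{i,z}$ with $\theta\in D\subset\mathbb R^d$. Randomized policies $\pi_w$ are indexed by $w\in C\subset\mathbb R^N$. The following are Assumptions 1–4 of BL.

**Assumption 1** Each $\pi_w$ induces an irreducible aperiodic chain.

**Assumption 2** The probabilities $\pi_w(i,z)$ are positive and continuously differentiable in $w$.

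**Assumption 3** The $d$ basis functions are linearly independent, and $d\le|S|$.

**Assumption 4** The sets $C$ and $D$ are compact and convex. The set $C$ is given by finitely many $C^1$ inequalities whose active gradients are linearly independent.

With $f_w$ the stationary state-action distribution of $\pi_w$, the faster objective is
$$R(\theta,w)=\sum_{i,z}f_w(i,z)\,\theta^T\phi_{i,z}.$$
Let $J(w)$ be the discounted cost of $\pi_w$ from a uniform initial state. We measure performance relative to the policy class by the loss
$$L(w)=\frac{J(w)-\min_CJ}{\max_CJ-\min_CJ}\in[0,1].$$

### 2.2 The algorithm and the frozen recursion

Let $H_1=(1)$ and $H_{2p}=\begin{pmatrix}H_p&H_p\\H_p&-H_p\end{pmatrix}$. As in Bhatnagar et al. (2003), choose $N$ columns, other than the first, of the matrix of order $2^{\lceil\log_2(N+1)\rceil}$. The perturbations $\Delta_n\in\{\pm1\}^N$ cycle through the resulting rows. An *instance* consists of the data of Section 2.1 and this choice of columns. Policies are taken to be defined at the perturbed parameters as well.

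Let $\Gamma_1$ and $\Gamma_2$ be the Euclidean projections onto $D$ and $C$. For $\delta>0$, the algorithm is
$$\theta_{n+1}=\Gamma_1\Big(\theta_n+b(n)\phi_{X_n,Z_n}\big(g(X_n,Z_n)+\gamma\theta_n^T\phi_{X_{n+1},Z'_{n+1}}-\theta_n^T\phi_{X_n,Z_n}\big)\Big),\tag{2.1}$$
$$w_{n+1}=\Gamma_2\Big(w_n-a(n)\frac{\theta_n^T\phi_{X_n,Z_n}}{\delta}\Delta_n+\sigma a(n)\xi_n\Big).\tag{2.2}$$
Following Remark 1 of BL, the action $Z_n$ at $X_n$ and the target action $Z'_{n+1}$ at $X_{n+1}$ are both drawn from $\pi_{w_n+\delta\Delta_n}$.

The $\xi_n$ are independent standard Gaussian vectors. The algorithm of BL has $\sigma=0$. Taking $\sigma>0$ supplies noise in all directions, as in theorems on the avoidance of traps. We call (2.1)–(2.2) QW-FA for every $\sigma\ge0$.

Throughout, $a(0)=b(0)=1$ and
$$a(n)=n^{-\alpha},\qquad b(n)=n^{-\beta},\qquad 0<\alpha<\beta\le1.$$
Assumption 5 of BL, which includes the Robbins–Monro conditions, holds exactly when $\alpha>1/2$. It therefore forces $\beta<2\alpha$.

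The *frozen recursion* is (2.2) with $\theta_n\equiv\theta$.

**Definition 1** A Borel set $U\subset C$ is *non-confining* if there are $T_0,p,a_0>0$ with the following property. For every constant step $a\le a_0$, every $\theta\in D$, and every starting time, state and parameter in $U$, the frozen recursion leaves $U$ within $T_0/a^2$ steps with probability at least $p$.

The order $a^{-2}$ is the time a driftless random walk needs to leave a bounded set.

### 2.3 The example

Fix an even integer $m=2k\ge4$ and $\epsilon,\gamma\in(0,1)$. We take $\delta\in(0,1]$. The example does not depend on $\delta$, $\sigma$, $\alpha$ or $\beta$.

#### 2.3.1 Perturbations and coordinates

Let $N$ be the least power of two exceeding $m$, and put $H=H_N$. Thus $H=H^T$ and $H^2=NI$. Use the last $N$ columns of $H_{2N}$, and introduce the coordinates
$$x=Hw/N,\qquad w=Hx.$$
Components are denoted by superscripts.

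In these coordinates the perturbation $d_n=H\Delta_n/N$ runs through $e_1,\dots,e_N,-e_1,\dots,-e_N$. A *cycle* consists of $2N$ steps beginning at a multiple of $2N$. Define
$$V(x)=(x^1\cdots x^k)^2-\kappa\,(x^{k+1}\cdots x^m)^2,$$
where $\kappa\in(0,1)$ depends only on $m$ and is fixed in Lemma 2. Let
$$C=\{w:\ |x^i|\le(\epsilon\kappa)^{1/m}\text{ for }i\le k,\ \ |x^i|\le1\text{ for }i>k\}.$$
Since $H/\sqrt N$ is orthogonal, $\Gamma_2$ clips each $x^i$ separately.

#### 2.3.2 The MDP, features and policies

The states are $0,1,\dots,N$ and the actions are $z=\pm1$. The next state is uniform, whatever the current state and action. The costs are
$$g(0,z)=z,\qquad g(j,z)=g_j:=j+2\quad(1\le j\le N).$$
The features are defined by $\theta^T\phi_{j,z}=z\theta^j$ for $0\le j\le N$, with
$$D=[\tfrac12,\tfrac32]\times[-1,1]^N,\qquad\theta^*=(1,0,\dots,0).$$
The policies are
$$\pi_w(j,z)=\frac{1+zp_j(w)}2,\qquad p_0(w)=\frac{V(x)}{4N},\qquad p_j(w)=\frac{w^j}{4N}\quad(j\ge1).$$

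On $C$ and at all perturbed parameters, $|p_0|\le1/8$ and $|p_j|\le1/2$. Assumptions 1–4 hold, with $d=|S|=N+1$. We call this instance $\mathcal E(m,\epsilon,\gamma)$. For $m=4$ it has nine states.

Put $q=1/(N+1)$, $\mu=q/(4N)$ and $t=H(\theta^1,\dots,\theta^N)^T$. Then
$$R(\theta,w)=\mu\big(\theta^0V(x)+t^Tx\big),\qquad J(w)=\frac{q\sum_{j\ge1}g_j+R(\theta^*,w)}{1-\gamma}.\tag{2.3}$$
The mean of the slower update under $\pi_w$ is the vector $h(\theta,w)$ with components
$$h^0=q\big(1-\theta^0+\gamma p_0R\big),\qquad h^j=q\big(p_j(g_j+\gamma R)-\theta^j\big)\quad(j\ge1).\tag{2.4}$$

Finally, let $K=N\,H\operatorname{diag}(g_1,\dots,g_N)H$. Its eigenvalues $N^2g_j$ are positive and distinct. Its eigenvectors are the columns of $H$, which have no zero entries.

## 3 Convergence analysis

### 3.1 An overview of the proof

By (2.4), the vector $t$ accumulates the displacement $x$. By (2.3), it pushes $x$ back. Near $x=0$ the gradient of $V$ is too weak to prevent the resulting oscillation. The oscillation mixes all coordinates, so the positive part of $V$ removes more energy than the negative part supplies. The proof has four steps.

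(i) Proposition 1 locates the local minima, and Lemma 1 computes the increments over a cycle. Theorem 2 treats the frozen recursion.

(ii) We rescale a shrinking neighbourhood of $(\theta^*,0)$. There QW-FA becomes a single-timescale stochastic approximation. Lemma 2 shows that the flow of its ODE maps a ball strictly into itself.

(iii) Proposition 2 shows that the rescaled iterates stay bounded with high probability. Lemma 3 shows that the ball can be reached. These give Theorem 3.

(iv) Proposition 3 compares the coupled and frozen recursions on an arbitrary instance. Together with Lemma 4 and Theorem 3, it gives the threshold in Theorem 4.

Constants in $O(\cdot)$ may depend on the instance and on $\delta,\sigma,\alpha,\beta$. We write $|\cdot|$ for the Euclidean norm.

### 3.2 The proof of convergence to the saddle point

This subsection concerns $\mathcal E(m,\epsilon,\gamma)$, with $\delta\in(0,1]$ and $\sigma\ge0$.

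**Proposition 1** *For all $\theta\in D$ and $w\in C$,*
$$\frac1{2N}\sum_{j=0}^{2N-1}\frac{R(\theta,w+\delta\Delta_j)}\delta\Delta_j=\nabla_wR(\theta,w).$$
*Every local minimizer of $R(\theta,\cdot)$ on $C$ has $|x^i|=1$ for $k<i\le m$. Every point of $C$ with this property has $L<\epsilon$, whereas $L(0)>1-\epsilon$.*

*Proof* This is proved in the Appendix. □

Let $\mathcal G_n=\sigma(X_j,Z_j,Z'_j,\xi_j:j<n)$. Then $w_n$ and $\theta_{n-1}$ are $\mathcal G_n$-measurable, while $X_n$ is uniform and independent of $\mathcal G_n$. Define
$$M_n=-\delta^{-1}\big(\theta_{n-1}^T\phi_{X_n,Z_n}-R(\theta_{n-1},w_n+\delta\Delta_n)\big)d_n+\sigma H\xi_n/N.$$
These are sub-Gaussian martingale differences.

For the slower noise, take the vector multiplying $b(n)$ in (2.1), replace $\theta_n$ by $\theta_{n-1}$, and subtract $h(\theta_{n-1},w_n+\delta\Delta_n)$. Write the result as $(\hat M_n^0,\hat M_n)\in\mathbb R\times\mathbb R^N$. It is bounded and $\mathcal G_{n+2}$-measurable, and has mean zero given $\mathcal G_n$. Its even and odd subsequences are therefore martingale difference sequences, and we apply concentration inequalities to the two separately.

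**Lemma 1** *Let $n>0$ begin a cycle. Let $\sum_j$ denote summation over that cycle, and put $\Xi_n=1+\sum_j|\xi_j|$.*

*(a) If $x_n^i$ is at distance at least $\chi>0$ from the ends of its interval, then*
$$x^i_{n+2N}-x^i_n=-2\mu a(n)\big(\theta_n^0\partial_iV(x_n)+t_n^i\big)+\sum_ja(j)M_j^i+O_\chi\big(a(n)^2\Xi_n^2\big).\tag{3.1}$$
*This also holds for the frozen recursion, with decreasing or constant steps. The noise sum has conditional variance at least $qa(n)^2/32$.*

*(b) If $\Gamma_1$ is inactive during the cycle, then*
$$t_{n+2N}-t_n=2\mu b(n)Kx_n+\sum_jb(j)H\hat M_j+O\big(b(n)(|x_n|^2+|t_n|+a(n)\Xi_n)\big),\tag{3.2}$$
*and at each step $j$ of the cycle,*
$$\theta^0_{j+1}-1=(1-qb(j))(\theta_j^0-1)+b(j)\hat M_j^0+O\big(b(j)(|x_j|^2+b(j))\big).\tag{3.3}$$

*Proof* This is proved in the Appendix. □

For the frozen recursion we use a special case of a known result.

**Theorem 1** (Raimond and Tarrès 2023, Theorem 2.2.1) *Consider real adapted sequences with*
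$$Y_{l+1}-Y_l=a_l(G_l+\varepsilon_{l+1}+\varrho_{l+1}),$$
*where $a_l>0$ is deterministic and $\sum a_l^2<\infty$. Suppose that $Y_lG_l\ge0$. Suppose also that the $\varepsilon_l$ are martingale differences with conditional variances bounded away from zero and bounded conditional fourth moments. Then*
$$P\Big(Y_l\to0\text{ and }\sum\varrho_l^2<\infty\Big)=0.$$

**Theorem 2** *Let $\alpha>1/2$. From every initial condition, the recursion frozen at $\theta^*$ satisfies $\limsup_nL(w_n)<\epsilon$ almost surely.*

*Proof* Fix $k<i\le m$, and put $Y_l=x^i_{2Nl}$ and $a_l=a(2Nl)$. By (3.1), $Y_l$ has the form in Theorem 1 with
$$G_l=c_lY_l,\qquad c_l=4\mu\kappa\prod_{k<j\le m,\ j\ne i}(x^j_{2Nl})^2\ge0.$$
Moreover, $\varrho_{l+1}=O_\chi(a_l\Xi_{2Nl}^2)$ whenever $|Y_l|\le1-\chi$. Almost surely $\sum a_l^2\Xi_{2Nl}^4<\infty$, the series $\sum a_l\varepsilon_{l+1}$ converges, and $Y_{l+1}-Y_l\to0$. Theorem 1 thus gives $P(Y_l\to0)=0$.

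Suppose that $|Y_l|$ downcrosses an interval $[s_1,s_2]\subset(0,1)$ infinitely often. Then there are arbitrarily late time intervals on which $Y_l$ has constant sign, $|Y_l|\le s_2$, and $|Y_l|$ falls by at least $(s_2-s_1)/2$. On these intervals the drift has the sign of $Y_l$, and the sums of the other terms tend to zero. This is a contradiction.

Hence $|Y_l|$ converges to a positive limit. As this holds for every such $i$, the coefficient $c_l$ also has a positive limit. If $\lim|Y_l|<1$, then $\sum a_lc_lY_l$ diverges while the other sums converge, which is impossible. So $|x_n^i|\to1$ for $k<i\le m$, and Proposition 1 applies. □

We turn to the coupled algorithm. Its rescaled limit will be the ODE $\dot y=f(y)$, with $y=(u,v)\in\mathbb R^{2N}$, given by
$$\dot u=-v-\nabla V(u),\qquad\dot v=Ku.\tag{3.4}$$
Use the norm $\|y\|^2=|u|^2+v^TK^{-1}v$.

**Lemma 2** *There are $\kappa\in(0,1)$ and $\rho\in(0,1/3]$, depending only on $m$, such that every solution of (3.4) with $\|y(0)\|\le1$ satisfies*
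$$\|y(s)\|\le\tfrac32\quad(0\le s\le2),\qquad\|y(s)\|\le1-2\rho\quad(1\le s\le2).$$

*Proof* By Euler's identity, $\frac d{ds}\|y\|^2=-2mV(u)$. First take $\kappa=0$, so that the norm is non-increasing. We argue as in LaSalle's invariance principle.

Suppose that the norm is constant on $[0,1]$. Then $u^1\cdots u^k=0$ there. Consequently $\nabla V(u)=0$ and $\ddot u=-Ku$, so
$$u^i(s)=\sum_{j=1}^NH_{ij}\big(A_j\cos(N\sqrt{g_j}\,s)+B_j\sin(N\sqrt{g_j}\,s)\big).$$
These functions are analytic, so some $u^i$ with $i\le k$ vanishes identically. The frequencies are distinct and every $H_{ij}$ is nonzero. Hence all $A_j$ and $B_j$ vanish, and $y\equiv0$.

The time-one map therefore sends the closed unit ball into the open unit ball. By compactness its image lies in a ball of radius $1-3\rho$, for some $\rho\in(0,1/3]$. For small $\kappa>0$, continuous dependence keeps every solution starting in the unit ball within $\rho$ of the corresponding $\kappa=0$ solution on $[0,2]$. Fix such a $\kappa$. □

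Define
$$\omega_n=\sqrt{b(n)/a(n)},\qquad r_n=\omega_n^{1/(m-2)},\qquad\eta_n=2\mu\sqrt{a(n)b(n)},$$
$$y_n=\Big(\frac{x_n}{r_n},\ \frac{t_n}{\omega_nr_n}\Big).$$
Then
$$\frac{a(n)}{r_n^m}=n^{-\zeta},\qquad\zeta=\alpha-\frac{m(\beta-\alpha)}{2(m-2)}.\tag{3.5}$$
The exponent $\zeta$ is positive exactly when $\beta<(3-4/m)\alpha$. The next proof applies the lock-in method of Borkar (2002) to $y_n$.

**Proposition 2** *Let $\beta<(3-4/m)\alpha$. There are $\epsilon_0>0$ and events $E(n_0)$, indexed by the multiples $n_0$ of $2N$, with the following properties.*

*(a) $P(E(n_0)\mid\mathcal G_{n_0})\ge1-o(1)$ as $n_0\to\infty$, with a deterministic $o(1)$.*

*(b) If $n_0$ is sufficiently large, $E(n_0)$ occurs, and*
$$\|y_{n_0}\|\le1,\qquad|\theta^0_{n_0}-1|\le\epsilon_0,\tag{3.6}$$
*then $w_n=O(r_n)$ and $\theta_n\to\theta^*$.*

*Proof* **The noise.** Divide time into blocks $[n_l,n_{l+1})$ of whole cycles. End each block as soon as the sum of $\eta_n$ over its cycle starts reaches $1$. That sum then lies in $[1,2]$. Since $n\eta_n\to\infty$, for large $n_0$ we have $n_{l+1}\le2n_l$, and block $l$ has $O(1/\eta_{n_l})$ steps.

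The rescaled noise of the cycle beginning at $n$ is
$$W_n=\Big(\frac{\sum_ja(j)M_j}{r_{n+2N}},\ \frac{\sum_jb(j)H\hat M_j}{\omega_{n+2N}\,r_{n+2N}}\Big).$$
Its weights are deterministic and of order at most $a(n)/r_n$. By (3.5), their squares sum over block $l$ to
$$O\Big(\frac{a(n_l)^2}{r_{n_l}^2\eta_{n_l}}\Big)=O\Big(\frac{a(n_l)}{r_{n_l}^m}\Big)=O(n_l^{-\zeta}).$$

For the coordinate $\theta^0$, put
$$c_{jn}=b(j)\prod_{j<i<n}(1-qb(i)),\qquad\nu=\min(\beta,q).$$
Telescoping gives $\sum_jc_{jn}\le1/q$. Since $b(i)\ge1/i$,
$$c_{jn}\le j^{-\beta}\big((j+1)/n\big)^q\le2n^{-\nu}.$$
Thus $\sum_jc_{jn}^2=O(n^{-\nu})$.

Let $E(n_0)$ be the event that all of the following hold:

1. $|\xi_n|\le\log n$ for all $n\ge n_0$.
2. In each block $l$, every partial sum of the $W_n$ from the start of the block has norm at most $n_l^{-\zeta/4}$.
3. $\big|\sum_{j=n_0}^{n-1}c_{jn}\hat M_j^0\big|\le n^{-\nu/4}$ for all $n>n_0$.

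Apply the Gaussian tail bound and the maximal Azuma–Hoeffding inequality for sub-Gaussian differences. For some $c>0$, the conditional probability of failure is at most a constant times
$$\sum_{n\ge n_0}\big(e^{-c\log^2n}+e^{-cn^{\zeta/2}}+e^{-cn^{\nu/2}}\big).$$
This proves (a).

**The rescaled recursion.** Assume $E(n_0)$ and (3.6), with $\epsilon_0\le1/8$. Below, $o(1)$ refers to $n_0\to\infty$, uniformly in $n\ge n_0$. Let $\tau$ be the first cycle start from $n_0$ on at which $\|y_\tau\|>2$ or $|\theta_\tau^0-1|>2\epsilon_0$.

In every cycle beginning at $n<\tau$, we have $x_j=O(r_n)$ and $t_j=O(\omega_nr_n)$, and neither projection is active. Iterating (3.3) gives, for $n\le\tau$,
$$|\theta_n^0-1|\le\epsilon_0\prod_{j=n_0}^{n-1}(1-qb(j))+n^{-\nu/4}+O\Big(\sum_{j=n_0}^{n-1}c_{jn}(r_j^2+b(j))\Big).\tag{3.7}$$
The right side is at most $\epsilon_0+o(1)$. So the condition on $\theta^0$ cannot cause the stop.

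The gradient $\nabla V$ is homogeneous of degree $m-1$, and $r_n^{m-2}=\omega_n$. For a cycle start $n<\tau$, equations (3.1) and (3.2) therefore give
$$y_{n+2N}=y_n+\eta_n\big(f(y_n)+\mathbf e_n\big)+W_n,$$
$$\|\mathbf e_n\|=O\Big(|\theta_n^0-1|+r_n+\omega_n+\frac{a(n)\log^2n}{\omega_nr_n}+\frac1{n\eta_n}\Big).\tag{3.8}$$
The last term accounts for the change of the scaling factors during a cycle. Since $a(n)/(\omega_nr_n)\le n^{-\zeta}$, we have $\|\mathbf e_n\|=O(\epsilon_0)+o(1)$.

**Induction over blocks.** Suppose that $n_l<\tau$ and $\|y_{n_l}\|\le1$. Let $y(s)$ solve (3.4) from $y_{n_l}$. For a cycle start $n$ with $n_l\le n\le\min(\tau,n_{l+1})$, let $s_n\le2$ be the sum of the $\eta$'s over the preceding cycles of the block.

The field $f$ is Lipschitz on the ball of radius $2$, so the discrete Gronwall inequality gives
$$\|y_n-y(s_n)\|\le B\epsilon_0+o(1).$$
Here $B$ does not depend on $\epsilon_0$, $l$ or $n_0$. Take $\epsilon_0\le\rho/(2B)$ and $n_0$ large, so that this bound is at most $\rho$. Lemma 2 gives $\|y_n\|\le3/2+\rho<2$. Hence $\tau>n_{l+1}$, and also $\|y_{n_{l+1}}\|\le1-\rho$.

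By induction, $\tau=\infty$. Thus $w_n=O(r_n)$ and $t_n\to0$. Finally, (3.7) and the bounds on $c_{jn}$ give $\theta_n^0\to1$. □

**Lemma 3** *Let $\beta<(3-4/m)\alpha$, and fix any initial condition. For every sufficiently large multiple $n_0$ of $2N$, there is an event in $\mathcal G_{n_0}$ of positive probability on which (3.6) holds.*

*Proof* This is proved in the Appendix. □

**Theorem 3** *Run QW-FA on $\mathcal E(m,\epsilon,\gamma)$ with $\delta\in(0,1]$, $\sigma\ge0$ and $\beta<(3-4/m)\alpha$. From every initial condition,*
$$P\big((\theta_n,w_n)\to(\theta^*,0)\big)>0.$$
*If the algorithm starts from $(\theta^*,0)$ and a uniform state at a multiple $n_0$ of $2N$, this probability tends to one as $n_0\to\infty$. The limit has loss greater than $1-\epsilon$, although every local minimizer of every $R(\theta,\cdot)$, $\theta\in D$, has loss less than $\epsilon$.*

*In particular, the nine-state instance $\mathcal E(4,\epsilon,\gamma)$ has these properties for all $1/2<\alpha<\beta\le1$.*

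*Proof* The first claim follows from Lemma 3 and Proposition 2. For the second, apply Proposition 2 with $\mathcal G_{n_0}$ trivial and $\theta_{n_0-1}=\theta^*$. The losses are given by Proposition 1. For $m=4$ the hypothesis is $\beta<2\alpha$, which follows from $\alpha>1/2$. □

**Remark 1** The point $w=0$ is stationary for $R(\theta^*,\cdot)$, so Theorem 3 is consistent with an inclusion built from all stationary points. It rules out the smaller inclusion
$$\dot\theta\in\overline{\mathrm{co}}\,\{h(\theta,w):w\text{ is a local minimizer of }R(\theta,\cdot)\}.$$
Indeed, (2.4) gives $h^0(\theta^*,w)=\gamma\mu^2V(x)^2$. This is at least $\gamma\mu^2(1-\epsilon)^2\kappa^2$ at every local minimizer. Hence $\{\theta^*\}$ is not invariant for this inclusion, even if small neighbourhoods of the minimizers are allowed.

**Remark 2** The proof also gives a lower bound for nearby instances with strict saddles. Subtract $\lambda(x^m)^2$ from $V$, where $0<\lambda\le1$. Every $R(\theta,\cdot)$ then has strictly negative curvature along the $m$th coordinate. This adds $O(\lambda)$ to (3.7) and $O(\lambda/\omega_n)$ to (3.8), and the noise bounds are unchanged.

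The induction therefore continues while $\lambda\le c\,\omega_n$, for a small constant $c>0$. A run started from $(\theta^*,0)$ at a large $n_0$ has, with probability $1-o(1)$,
$$w_n=O(r_n)\qquad\text{for }n_0\le n\le(c/\lambda)^{2/(\beta-\alpha)}.$$
For the exponents $(0.55,0.85)$ used in the experiments of BL, the upper limit has order $\lambda^{-20/3}$.

### 3.3 The separation that is needed

We now consider arbitrary instances, including those with action-dependent transitions. Let $\mathcal F_n=\sigma(\mathcal G_n,X_n,Z'_n)$. A standard change of measure shows that the frozen recursion remains informative for $O(b(n)^{-2/3})$ steps.

**Proposition 3** *Fix an instance and $\sigma>0$. There is a constant $B$ with the following property. Let $1\le T\le n$, and let $A$ be an event concerning $w_{n+1},\dots,w_{n+T}$. Suppose that $A$ has probability at least $p>0$ for the recursion started at time $n$ from $(w_n,X_n)$, frozen at $\theta_n$, with constant step $a(n)$. Then, for QW-FA,*
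$$P(A\mid\mathcal F_n)\ge\exp\Big(-\frac{B\,b(n)^2T^3+\log2}{p}\Big).$$

*Proof* At each step $j\in[n,n+T)$, record $(Z_j,X_{j+1},Z'_{j+1})$ and the argument of $\Gamma_2$. Let the frozen recursion draw $Z'_{j+1}$ as well. Given the preceding records, the triple has the same distribution under both recursions.

Given the triple too, the argument of $\Gamma_2$ is Gaussian. Write its law as $\mathcal N(m_1,s_1^2I)$ for the frozen recursion and $\mathcal N(m_2,s_2^2I)$ for QW-FA. Here $s_1=\sigma a(n)$ and $s_2=\sigma a(j)$.

The value of $\theta_j$ in QW-FA is a function of the records. Since $D$ is compact and $\Gamma_1$ is non-expansive, $|\theta_j-\theta_n|=O(Tb(n))$ on every path. Also $a(n)/a(j)=1+O(T/n)$ and $1/n\le b(n)$. The relative entropy between the two Gaussian laws is thus
$$\frac{|m_1-m_2|^2}{2s_2^2}+\frac N2\Big(\frac{s_1^2}{s_2^2}-1-\log\frac{s_1^2}{s_2^2}\Big)=O\big(T^2b(n)^2\big).$$

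By the chain rule, the relative entropy of the frozen path law with respect to the coupled one is at most $Bb(n)^2T^3$. By data processing, it is at least $p\log(1/P(A\mid\mathcal F_n))-\log2$. □

**Lemma 4** *In $\mathcal E(m,\epsilon,\gamma)$, the neighbourhood $U=\{w\in C:|x^N|<1/2\}$ of $0$ is non-confining.*

*Proof* This is proved in the Appendix. □

**Theorem 4** *Let $0<\alpha<\beta\le1$, $\delta\in(0,1]$ and $\sigma>0$. The following are equivalent.*

*(i) $\beta\ge3\alpha$.*

*(ii) For every instance, non-confining set $U$ and initial condition, QW-FA almost surely has $w_n\notin U$ infinitely often.*

*(iii) For every example $\mathcal E(m,\epsilon,\gamma)$ and initial condition, $P(w_n\to0)=0$.*

*Proof* Assume (i), and take $T_0$ and $p$ from Definition 1. Put $T=\lceil T_0n^{2\alpha}\rceil$. Since $\alpha\le1/3$, we have $T\le n$ for large $n$. Moreover,
$$b(n)^2T^3=O(n^{6\alpha-2\beta})=O(1).$$
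Proposition 3 gives a constant $p'>0$ such that, for all large $n$,
$$P(w_j\notin U\text{ for some }j\ge n\mid\mathcal F_n)\ge p'.$$
For fixed $l$, the event $\{w_j\in U\text{ for all }j\ge l\}$ thus has conditional probability at most $1-p'$ for all large $n$. By Lévy's zero-one law it is null. This proves (ii).

Lemma 4 shows that (ii) implies (iii).

If $\beta<3\alpha$, choose an even $m\ge4$ with $\beta<(3-4/m)\alpha$. Theorem 3 shows that (iii) fails. □

**Remark 3** Condition (i) requires $\alpha\le1/3$, so it is incompatible with $\sum a(n)^2<\infty$. The exponent $3$ is sharp over the whole family of examples. We have not shown that $3-4/m$ is sharp for an individual $m$.

## 4 Conclusions

A gradient search on the faster timescale does not always perform the minimization that it replaces. The slower iterate can hold the faster one at a degenerate saddle point while converging to a value at which that saddle would be avoided. One nine-state instance shows this for every power-law step-size pair allowed in BL, so their convergence analysis cannot in general be restricted to local minima. With Gaussian noise, escape at the speed of a random walk passes from the frozen recursion to the coupled one exactly when $b(n)=O(a(n)^3)$.

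It remains open whether the phenomenon occurs with Boltzmann policies that share the critic's features. It is also open whether a variant of the construction makes convergence to the saddle almost sure.

## Appendix

**Proof of Proposition 1** The function $R$ has degree at most two in each $x^i$, so its central difference along $e_i$ is exact. The average in the statement is therefore $N^{-1}H\nabla_xR=\nabla_wR$.

At a local minimizer, let $I=\{i:k<i\le m,\ |x^i|<1\}$, and suppose that $I$ is nonempty. As a function of these coordinates alone, $R/\mu$ equals
$$\text{constant}+\sum_{i\in I}t^ix^i-\theta^0\kappa\prod_{i\in I}(x^i)^2.$$
This is a nonconstant polynomial with nonpositive Laplacian. By the strong minimum principle it has no interior local minimum. Hence $I$ is empty.

The range of $V$ on $C$ is $[-\kappa,\epsilon\kappa]$. By (2.3),
$$L(w)=\frac{V(x)+\kappa}{(1+\epsilon)\kappa}.$$
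This equals $1/(1+\epsilon)$ at $0$. It is at most $\epsilon/(1+\epsilon)$ when $|x^i|=1$ for all $k<i\le m$. □

**Proof of Lemma 1** Throughout the cycle,
$$|x_j-x_n|=O(a(n)\Xi_n),\qquad|\theta_{j-1}-\theta_n|+|\theta_j-\theta_n|=O(b(n)).$$
Both step-sizes change by a factor $1+O(1/n)$, and $1/n\le b(n)\le a(n)$.

(a) Before clipping, the increment of $x$ at step $j$ is
$$-a(n)\delta^{-1}R(\theta_n,w_n+\delta\Delta_j)\,d_j+a(j)M_j+O(a(n)^2\Xi_n).$$
By exactness of the central differences, the first terms sum to $-2a(n)\nabla_xR(\theta_n,w_n)$.

The total clipping of coordinate $i$ is $O(a(n)\Xi_n)$. It vanishes unless $a(n)\Xi_n\ge c\chi$, for a constant $c>0$. It is therefore $O(a(n)^2\Xi_n^2/\chi)$, which proves (3.1). The same calculation covers frozen parameters and constant steps.

At the step with $d_j=e_i$, conditioning further on $X_j$ gives
$$\operatorname{Var}(M_j^i\mid\mathcal G_j)\ge\delta^{-2}q(\theta^0_{j-1})^2(1-p_0^2)\ge q/8.$$
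The martingale differences are orthogonal and $a(j)\ge a(n)/2$. This gives the variance bound.

(b) Each monomial of $V(x\pm\delta e_i)$ contains the square of an unperturbed coordinate, because $k\ge2$. Hence
$$p_0(w+\delta\Delta_j)=O(|x|^2),\qquad R(\theta,w+\delta\Delta_j)=O(|x|^2+|t|).$$
The first estimate and (2.4) give (3.3).

The perturbations sum to zero over a cycle, so for $i\ge1$,
$$\sum_jh^i(\theta,w+\delta\Delta_j)=2N\mu g_iw^i+O(|x|^2+|t|).$$
Replacing $(\theta_{j-1},w_j,b(j))$ by $(\theta_n,w_n,b(n))$ in the drift costs $O(b(n)a(n)\Xi_n)$. Multiplying by $H$ and using $w=Hx$ gives (3.2). □

**Proof of Lemma 3** We use an elementary fact. Suppose that $0<s\le1$, that $c,B>0$, and that a nonnegative sequence satisfies
$$z_{l+1}\le\max(z_l-cl^{-s},\,Bl^{-s})\tag{A.1}$$
for all large $l$. Then $z_l=O(l^{-s})$. Indeed, divergence of $\sum l^{-s}$ forces $z_{l+1}\le Bl^{-s}$ at arbitrarily large $l$. This bound then persists, because $l^{-s}-(l+1)^{-s}=o(l^{-s})$.

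Consider a deterministic run with all $\xi_n=0$ and $Z_0=1$. For $n\ge1$, take $X_n=n\bmod(N+1)$ and $Z'_n=1$. At a state $j\ge1$, choose $Z_n$ with $Z_n\theta_n^j\le0$. At state $0$, choose $Z_n$ with $Z_nd_n^Tx_n\ge0$.

At a visit to $j\ge1$, the update before projection is
$$\theta^j\mapsto(1-b(n))\theta^j+b(n)Z_n(g_j+\gamma Q'),$$
where the target Q-value satisfies $|Q'|\le3/2$. Since $1\le g_j+\gamma Q'\le N+4$, inequality (A.1) holds for $|\theta^j|$ along these visits, with $s=\beta$. Thus $t_n=O(b(n))$.

State $0$ is always followed by state $1$. Its update is therefore
$$\theta^0\mapsto\theta^0+b(n)\big(1-\theta^0+O(b(n))\big),$$
and $\theta_n^0\to1$.

The integers $2N$ and $N+1$ are coprime. In each period of $2N(N+1)$ steps, every coordinate $x^i$ is therefore moved twice at state $0$. Each such move is directed towards zero and has length between $a(n)/(2\delta)$ and $3a(n)/(2\delta)$. The other moves in the period total $o(a(n))$. Applying (A.1) along periods, with $s=\alpha$, gives $x_n=O(a(n))$.

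By (3.5), $\|y_n\|=O(a(n)/r_n)\to0$ along this run.

Fix a large multiple $n_0$ of $2N$. The prescribed states and actions before $n_0$, together with sufficiently small $\xi_0,\dots,\xi_{n_0-1}$, define an event in $\mathcal G_{n_0}$ of positive probability. On it, $w_{n_0}$ is as close as desired to its deterministic value, and $\theta_{n_0-1}$ equals its deterministic value. The remaining update changes $\theta$ by $O(b(n_0))=o(\omega_{n_0}r_{n_0})$. Hence (3.6) holds. □

**Proof of Lemma 4** Freeze $\theta\in D$ and use a constant step $a$. After at most $2N$ steps a new cycle begins, and we count cycles from there. Let $Y_l$ be the value of $\varsigma x^N$ at the $l$th cycle start, with the sign $\varsigma$ chosen so that $\varsigma t^N\le0$.

Since $N>m$, we have $\partial_NV=0$. By Lemma 1(a), while $|Y_l|<1/2$ and for small $a$, the increment $I_l=Y_{l+1}-Y_l$ has conditional moments
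$$E_lI_l\ge-Ba^2,\qquad E_lI_l^2\ge ca^2,\qquad E_l|I_l|^3\le Ba^3.$$
The constants $c,B>0$ do not depend on $\theta$ or $a$.

Use the inequality $e^s\ge1+s+s^2/2+s^3/6$. Choosing $\Lambda$ large and then $a_0$ small gives $E_le^{\Lambda I_l}\ge1+a^2$ for all $a\le a_0$.

Let $\tau$ be the first $l$ with $|Y_l|\ge1/2$. Since $|Y_l|\le1$ always,
$$e^\Lambda\ge Ee^{\Lambda Y_{\tau\wedge l}}\ge a^2e^{-\Lambda}E(\tau\wedge l).$$
Thus $E\tau\le e^{2\Lambda}/a^2$. Markov's inequality gives the property in Definition 1 with $p=1/2$. □
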